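\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{mathtools}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Generalization Bounds for Set-to-Set Matching with Any Number of Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Set-to-Set Matching with Any Number of Candidates}
\institute{}
\maketitle

\begin{abstract}
A set-to-set matching model is trained on $n$ matched pairs, with negatives made by recombining them, and must then pick the partner of a query among $K$ candidates.
However, $n$ pairs supply only $n/K$ independent instances of this task, so the usual analysis gives the rate $\sqrt{K/n}$.
This paper shows that the dependence on $K$ disappears if negatives may also be drawn from the unlabeled candidates themselves.
For $N$ matching functions, the minimax excess selection error is of order $\min\{1,\sqrt{(\log N)/n}\}$ for every $K\geq2$.
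We also prove a margin bound and an RKHS bound in which $K$ does not appear.
No score function fixed before the candidates are seen has such a guarantee, even for $N=2$.
\end{abstract}

\section{Introduction}
In set-to-set matching, a score function is learned from matched pairs of sets, and it is used to choose the partner of a query from a list of $K$ candidates~\cite{saito}.
Negative examples are not observed, so they are produced by recombining the matched pairs.
Kimura~\cite{kimura} gave a margin bound and an RKHS bound for this setting and discussed how many negatives to generate.
Those bounds compare one positive with one negative, and they treat the negatives as an independent sample.
We ask about the selection task itself: \emph{how many matched pairs are needed to learn to choose among $K$ candidates, when no separate supply of negatives exists?}

The closest results come from contrastive learning.
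With $n$ independent tuples, each carrying its own negatives, the $\sqrt{K}$ factor of Saunshi et al.~\cite{saunshi} was made logarithmic by Lei et al.~\cite{lei}, but such tuples consume $nK$ observations.
When tuples are recycled from $n$ observations, the theory of $U$-statistics gives the order $\sqrt{K/n}$~\cite{clemencon}, and this order remains in the recent analysis of class-labeled data by Hieu and Ledent~\cite{hieu}.
Li et al.~\cite{li} and Whiteley~\cite{whiteley} obtain bounds that do not grow with $K$.
These concern softmax-type losses of bounded scores with separately drawn negatives, and they do not compare the selection error with the best in the class.

We show that the number of pairs need not depend on $K$ at all.
The learner sees the unlabeled candidates, but not the query, before it fixes the score function.
Adapting a model to the test corpus is an existing practice~\cite{morris}, and here it is provably necessary.
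The difficulty is that the candidates include the unknown correct answer, so that plain training against them can fail for every $n$.
We resolve it by generating the training lists backward in time from the test list.

This construction resembles the queues and buffers of past examples in~\cite{he,kar}.
Stopping an online algorithm at a random time is classical~\cite{helmbold}, and was used for stationary Markov chains in~\cite{han}.
To our knowledge, the backward construction and the resulting bounds are new.
All of our bounds hold in expectation.

\section{Preliminaries}
Let $\X$ and $\Y$ denote finite sets of feature vectors, and let $p$ be an arbitrary distribution of matched pairs $Z=(\X,\Y)$.
The training sample $S=(Z_1,\dots,Z_n)$, with $Z_i=(\X_i,\Y_i)$, is drawn i.i.d.\ from $p$.
Let $\F$ be a class of real-valued score functions $f(\X,\Y)$.
If its members are symmetric and permutation invariant, as required in~\cite{saito,kimura}, then so is every score function returned below.
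We assume $n,K\geq2$, write $[K]=\{1,\dots,K\}$, use natural logarithms unless a base is shown, and make the usual measurability assumptions on infinite classes.

\begin{definition}[Matching instance]
Draw $W=(W_1,\dots,W_K)\sim p^K$ and an independent uniform index $J\in[K]$.
The list $C=(\Y^{(1)},\dots,\Y^{(K)})$ consists of the second sets of these pairs, and the query $\X$ is the first set of $W_J$.
We call $\omega=(\X,C,J)$ the instance defined by $(W,J)$.
\end{definition}

\begin{definition}[Selection error and margin error]
Let $\ell(f,\omega)$ be the probability that a uniformly chosen maximizer of $k\mapsto f(\X,\Y^{(k)})$ differs from $J$.
For $\rho>0$, let
\begin{align*}
R(f)\coloneqq\E[\ell(f,\omega)],\qquad
R_\rho(f)\coloneqq\mathbb{P}\Big[f(\X,\Y^{(J)})-\max_{k\neq J}f(\X,\Y^{(k)})\leq\rho\Big].
\end{align*}
\end{definition}

\begin{definition}[List-blind and list-aware learners]
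Let $\omega=(\X,C,J)$ be a test instance independent of $S$.
A list-blind learner computes a score function $\hat f$ from $S$.
A list-aware learner computes $\hat f$ from $S$ and $C$.
Both may be randomized.
Their error is $\E[\ell(\hat f,\omega)]$, with the expectation over all randomness.
\end{definition}

A list-aware learner sees neither $\X$ nor $J$, so one fit serves all queries against the same list.

\subsection{Set-to-set matching with backward negative sampling}
An online algorithm maps past instances $\omega_1,\dots,\omega_{t-1}$ to a possibly random predictor $h_t$.
We feed it instances built as follows.

\begin{definition}[Backward negative sampling]
Fix $T\leq n$.
Independently draw $\tau$ uniformly from $\{0,\dots,T\}$ and $J_1,\dots,J_T$ uniformly from $[K]$.
Set $C_{\tau+1}=C$.
For $t=\tau,\dots,1$, let $C_t$ be $C_{t+1}$ with its $J_t$-th entry replaced by $\Y_t$.
Run the online algorithm on
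\[
(\X_1,C_1,J_1),\ \dots,\ (\X_\tau,C_\tau,J_\tau),
\]
in this order, and return its next predictor $\hat h$.
The algorithm may also use the multiset formed by $C$ and $\Y_1,\dots,\Y_T$, and the unused pairs $Z_{T+1},\dots,Z_n$.
\end{definition}

For the analysis we use the following \emph{forward chain}.
Draw $U_1,\dots,U_{K+T}$ i.i.d.\ from $p$, and independent uniform indices $J_1,\dots,J_{T+1}\in[K]$.
Let $W^1=(U_1,\dots,U_K)$.
For $t\leq T$, obtain $W^{t+1}$ from $W^t$ by replacing its $J_t$-th pair with $U_{K+t}$.
Let $\omega_t$ be the instance defined by $(W^t,J_t)$.

\begin{lemma}
\label{lem:backward}
Each $\omega_t$ has the law of a test instance.
Let $h_1,\dots,h_{T+1}$ be the predictors of the online algorithm on the forward chain, when it is given the multiset of second sets of $U_1,\dots,U_{K+T}$ and $n-T$ further independent pairs.
Then, for every nonnegative loss $\ell'$,
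\begin{align}
\E[\ell'(\hat h,\omega)]=\frac{1}{T+1}\,\E\left[\sum_{t=1}^{T+1}\ell'(h_t,\omega_t)\right].
\end{align}
\end{lemma}
\begin{proof}
Fix $\tau$, and let $D_t=W^t_{J_t}$ be the pair removed at step $t$.
The tuple
\[
\big(D_1,\dots,D_\tau,\,U_{K+\tau+1},\dots,U_{K+T};\ W^{\tau+1}\big)
\]
is a rearrangement of $(U_1,\dots,U_{K+T})$ by a permutation that depends only on $J_1,\dots,J_\tau$.
Hence it has law $p^{T+K}$ and is independent of $(J_1,\dots,J_{T+1})$.
We may therefore identify it with $(Z_1,\dots,Z_T;W)$, and identify $J_{\tau+1}$ with $J$.
Then $\omega_{\tau+1}$ is the test instance, which proves the first claim.

For $t\leq\tau$, the tuple $W^t$ is recovered from $W^{t+1}$ by writing $D_t=Z_t$ in position $J_t$.
Thus $\omega_t=(\X_t,C_t,J_t)$.
The two multisets also agree, so $\hat h=h_{\tau+1}$.
Averaging over $\tau$ completes the proof.
\qed
\end{proof}

\begin{remark}
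It is not enough to minimize the training error with $C$ as the negatives of every training pair.
Suppose that $\X=\Y$ has an atomless distribution.
Let $\F$ consist of the perfect score $1_{\X=\Y}$ and the functions $-1_{\Y\in A}$ with $|A|\leq K$.
For fixed $K$, this class has finite pseudo-dimension.
Yet $-1_{\Y\in C}$ has training error $0$ and test error $1-1/K$ for every $n$.
\end{remark}

\section{Finite-class bound for set-to-set matching}
We begin with finite classes, for which no assumption on the scores is needed.
Write $q_f(k\mid\X,C)\propto\exp f(\X,\Y^{(k)})$ for the softmax distribution of $f$ on $[K]$.

\begin{theorem}[Finite-class bound for any number of candidates]
\label{thm:finite}
Let $|\F|=N$.
There is a list-aware learner with $\hat f\in\F$ such that, for all $p$ and $K$,
\begin{align}
\label{eq:finite}
\E[\ell(\hat f,\omega)]\leq\min_{f\in\F}R(f)+\sqrt{\frac{\log N}{2(n+1)}}.
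\end{align}
There is also a mixture $\hat q$ of the $q_f$, with weights computed from $S$ and $C$, such that
\begin{align}
\label{eq:softmax}
\E[-\log\hat q(J\mid\X,C)]\leq\min_{f\in\F}\E[-\log q_f(J\mid\X,C)]+\frac{\log N}{n+1}.
\end{align}
\end{theorem}
\begin{proof}
Take $T=n$.
Draw $h_t=f$ with probability $w_t(f)\propto\exp(-\eta\sum_{i<t}\ell(f,\omega_i))$, where $\eta=\sqrt{8\log N/(T+1)}$.
For every sequence of losses in $[0,1]$, these exponential weights satisfy~\cite[Theorem~2.2]{cbl}
\begin{align}
\label{eq:hedge}
\sum_{t=1}^{T+1}\sum_{f}w_t(f)\ell(f,\omega_t)\leq\min_f\sum_{t=1}^{T+1}\ell(f,\omega_t)+\sqrt{\frac{(T+1)\log N}{2}}.
\end{align}
The expectation of the minimum is at most $(T+1)\min_fR(f)$, so Lemma~\ref{lem:backward} gives~\eqref{eq:finite}.

For~\eqref{eq:softmax}, write $q_f(\omega)=q_f(J\mid\X,C)$ and use weights $w_t(f)\propto\prod_{i<t}q_f(\omega_i)$.
The cumulative loss of the mixtures telescopes to
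\[
-\log\Big(\frac1N\sum_f\prod_tq_f(\omega_t)\Big)\leq\log N+\min_f\sum_t-\log q_f(\omega_t),
\]
and Lemma~\ref{lem:backward} applies again.
\qed
\end{proof}

\begin{remark}
These are the same bounds, with the same constants, that the two algorithms give from $n$ independent instances, which contain $nK$ candidates.
The proof of~\eqref{eq:finite} applies to every loss in $[0,1]$, such as the top-$k$ error.
\end{remark}

\section{Margin bound for set-to-set matching}
In this section, $\F$ is any class of scores with values in $[-B,B]$.

\begin{definition}[Rademacher complexities]
For independent uniform signs $\sigma_i$, let
\[
\hat{\mathcal R}_S(\F)\coloneqq\E_\sigma\left[\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_if(Z_i)\right].
\]
Let $\mathcal R_n(\F)$ be its mean under $S\sim p^n$, and let $\bar{\mathcal R}_n(\F)$ be its supremum over all sequences of $n$ pairs.
\end{definition}

\begin{definition}[Covering number]
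Let $\mathcal N(\gamma,M)$ be the least number such that, on any $M$ pairs, the value vectors of $\F$ are covered by that many closed balls of radius $\gamma$ in the maximum norm.
\end{definition}

We treat long and short lists separately.
For long lists, the training sets can simply be appended to the list.
The next proof adapts the random playout method of~\cite{cbs,rss}, with signs placed on matched pairs only.

\begin{lemma}
\label{lem:long}
For every $\rho>0$, there is a list-aware learner such that, for all $p$,
\begin{align}
\E[\ell(\hat f,\omega)]\leq\inf_{f\in\F}R_\rho(f)+\frac2\rho\mathcal R_n(\F)+\frac nK.
\end{align}
\end{lemma}
\begin{proof}
Let $\phi(u)=\min\{1,\max\{0,1-u/\rho\}\}$ and $\lambda=2/\rho$.
Let $U_i=(\X'_i,\Y'_i)$, for $i\leq K+n-1$, be i.i.d.\ from $p$.
For $t\in[n]$, define
\begin{align*}
\ell_t(f)&=\phi\Big(f(U_t)-\max_{i\neq t}f(\X'_t,\Y'_i)\Big),\\
G_t(f)&=\lambda\sum_{t<i\leq n}\sigma_if(U_i)-\sum_{i<t}\ell_i(f).
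\end{align*}
With suprema and infima over $\F$, put $\Delta_t(f)=\sup G_t-G_t(f)$ and
\[
g_t(Z)=\inf_f\{f(Z)+\Delta_t(f)/\lambda\},\qquad
g_t^+(Z)=\sup_f\{f(Z)-\Delta_t(f)/\lambda\}.
\]
Since $\inf\Delta_t=0$, we have $g_t\leq g_t^+$.

The function $g_t$ depends only on the signs, the pairs $U_i$ with $i\in[n]\setminus\{t\}$, and the multiset of all $\Y'_i$.
Identify these $n-1$ pairs with training pairs, $U_t$ with $W_J$, and $U_{n+1},\dots,U_{K+n-1}$ with the other pairs of $W$.
Then $g_t$ can be computed from $S$ and $C$.
The learner returns $g_t$ for a uniform $t\in[n]$, and its test loss is at most $\ell_t(g_t)$.

The function $\phi$ is nonincreasing and $(1/\rho)$-Lipschitz.
Hence, for every $f\in\F$,
\[
\phi\Big(g_t^+(U_t)-\max_{i\neq t}g_t(\X'_t,\Y'_i)\Big)
\leq\ell_t(f)+\frac{2\Delta_t(f)}{\rho\lambda}=\ell_t(f)+\Delta_t(f).
\]
Taking the infimum over $f$ and using the Lipschitz property again gives
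\[
\ell_t(g_t)\leq\sup G_t-\sup(G_t-\ell_t)+\frac{g_t^+(U_t)-g_t(U_t)}{\rho}.
\]
By the definitions of $g_t$ and $g_t^+$, the last term equals
\[
\E_{\sigma_t}\Big[\sup_f\{G_t(f)+\lambda\sigma_tf(U_t)\}\Big]-\sup G_t.
\]
Therefore $\E_\sigma[\ell_t(g_t)]\leq V_{t-1}-V_t$, where
\[
V_t=\E_\sigma\Big[\sup_f\Big\{\lambda\sum_{t<i\leq n}\sigma_if(U_i)-\sum_{i\leq t}\ell_i(f)\Big\}\Big].
\]
Here $\E[V_0]=\lambda n\mathcal R_n(\F)$ and $\E[-V_n]\leq n\inf_f\E[\ell_1(f)]$.

Finally, $\ell_1(f)$ involves $K+n-2$ i.i.d.\ negatives.
Their largest score is attained among the first $K-1$ with probability at least $(K-1)/(K+n-2)\geq1-n/K$.
Thus $\E[\ell_1(f)]\leq R_\rho(f)+n/K$, and averaging over $t$ proves the claim.
\qed
\end{proof}

For short lists, we combine backward negative sampling with exponential weights on a cover.
Data-dependent covers were used in online learning in~\cite{lazaric}.
Here the cover depends on the test list as well.

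\begin{lemma}
\label{lem:short}
Let $\rho>0$, $m=\lfloor n/2\rfloor$, $Q=K+2m$ and $\mathcal N=\mathcal N(\rho/8,Q^2)$.
There is a list-aware learner with $\hat f\in\F$ such that, for all $p$,
\begin{align}
\E[\ell(\hat f,\omega)]\leq\inf_{f\in\F}R_\rho(f)+\sqrt{\frac{\log\mathcal N}{2(m+1)}}+\frac{2(1+\log\mathcal N)}{m}.
\end{align}
\end{lemma}
\begin{proof}
Put $\gamma=\rho/8$.
Take $T=m$, and hold out $m$ further training pairs.
By Lemma~\ref{lem:backward}, we may work with the forward chain.
Its $K+m$ pairs and the held-out pairs form a pool of $Q$ i.i.d.\ pairs.
Let $\mathcal P$ be the multiset of their second sets, and put
\[
d_\X(f,f')=\max_{\Y\in\mathcal P}|f(\X,\Y)-f'(\X,\Y)|.
\]
Using only $\mathcal P$ and the held-out queries, choose $\mathcal G\subseteq\F$ with $|\mathcal G|\leq\mathcal N$ as follows.
Cover $\F$ at radius $\gamma$ on all combinations of a held-out query with a member of $\mathcal P$, and take one function from each nonempty ball.
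Every $f\in\F$ then has a representative $g\in\mathcal G$, determined by the same data, with $d_\X(f,g)\leq2\gamma$ for all held-out queries $\X$.
The online algorithm runs exponential weights on $\mathcal G$.

Fix $f\in\F$ with representative $g$.
Call a pool pair \emph{bad} if its query satisfies $d_\X(f,g)>4\gamma$.
We may generate the pool first and then assign the roles by a uniform random permutation.
Condition on the pool, and fix a $\gamma$-cover of $\F$, with at most $\mathcal N$ centers, on all $Q^2$ combinations of its first and second sets.
For a center $v$, let $A_v$ be the set of pool pairs whose query satisfies $d_\X(f,v)>3\gamma$.
These sets do not depend on the permutation.

If $v$ is within $\gamma$ of $g$, then $A_v$ contains every bad pair and no held-out pair.
A fixed set of $b$ pairs avoids all held-out pairs with probability at most $e^{-mb/Q}$.
The number $\beta$ of bad pairs therefore satisfies
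\[
\mathbb P[\beta\geq b]\leq\min\{1,\mathcal Ne^{-mb/Q}\},\qquad
\E[\beta]\leq\frac{Q(1+\log\mathcal N)}{m}.
\]

Now condition also on the held-out pairs, which fixes $g$.
The other $K+m\geq Q/2$ pairs are still in uniform random order, so the query of $\omega_t$ comes from a uniformly chosen one of them.
Overall, it comes from a bad pair with probability at most $2(1+\log\mathcal N)/m$.
If it does not, and $f$ has margin greater than $8\gamma=\rho$ on $\omega_t$, then $g$ selects correctly.
Hence
\[
\E[\ell(g,\omega_t)]\leq R_\rho(f)+\frac{2(1+\log\mathcal N)}{m}.
\]
The claim follows from~\eqref{eq:hedge}, applied to $\mathcal G$, and Lemma~\ref{lem:backward}.
\qed
\end{proof}

\begin{theorem}[Margin bound for any number of candidates]
\label{thm:margin}
Let $0<\rho\leq B$.
There is a list-aware learner such that, for all $p$ and $K$,
\begin{align}
\E[\ell(\hat f,\omega)]\leq\inf_{f\in\F}R_\rho(f)
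+c\left(\frac{\bar{\mathcal R}_n(\F)}{\rho}+\frac1{\sqrt n}\right)\log\frac{2nB}{\rho},
\end{align}
where $c$ is an absolute constant.
\end{theorem}
\begin{proof}
For $K>n^2$, apply Lemma~\ref{lem:long}.
Suppose that $K\leq n^2$, and put $a=\rho/32$.
We may assume $\bar{\mathcal R}_n(\F)<a$, since otherwise the claim is trivial for $c\geq32$.

Let $D$ be the fat-shattering dimension of $\F$ at scale $a$.
This is the largest number of pairs on which $\F$ realizes all sign patterns with margin $a$ around some fixed thresholds.
We bound it by the standard argument, as in~\cite{sst}.
Shattering $n$ pairs would give $\bar{\mathcal R}_n(\F)\geq a$, so $D<n$.
If $D\geq1$, repeat each shattered pair $\lfloor n/D\rfloor\geq n/(2D)$ times, and fill the sample arbitrarily.
Jensen's inequality removes the filling, and Khintchine's inequality gives $n\bar{\mathcal R}_n(\F)\geq aD\sqrt{n/(4D)}$.
Thus
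\[
D\leq4n\bar{\mathcal R}_n(\F)^2/a^2.
\]

The covering theorem of Alon et al.~\cite{alon}, in the form of~\cite[Theorem~12.8]{ab}, implies
\[
\log\mathcal N(4a,M)\leq c_1(1+D)\log^2(MB/a)
\]
for all $M\geq1$, with an absolute constant $c_1$.
Take $M=Q^2\leq(n^2+n)^2$, and let
\[
\epsilon=\big(\bar{\mathcal R}_n(\F)/\rho+n^{-1/2}\big)\log(2nB/\rho).
\]
Then $(1+\log\mathcal N)/m=O(\epsilon^2)$, and Lemma~\ref{lem:short} bounds the excess by $O(\epsilon+\epsilon^2)$.
The excess is also at most $1$, so it is $O(\epsilon)$.
\qed
\end{proof}

\begin{remark}
The margin bound of~\cite{kimura} has one Rademacher term for positives and one for negatives.
Lemma~\ref{lem:long} has the same factor $2/\rho$ and only the first term.
It is a guarantee for one learner, whose output may lie outside $\F$, and it is not a uniform deviation bound.
\end{remark}

\section{RKHS bound for set-to-set matching}
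For kernel classes, backward negative sampling gives an efficient learner and a bound without logarithms.
Let $\F_r$ be the ball of radius $r$ in the RKHS of a kernel $\mathsf k$ on pairs of sets, and let $\kappa=\sup_Z\sqrt{\mathsf k(Z,Z)}<\infty$.
Let $\varphi\geq0$ be convex, nonincreasing and $L$-Lipschitz, and let $\Lambda$ be the maximum or the log-sum-exp function.
Define
\[
\ell_\varphi(f,\omega)\coloneqq\varphi\Big(f(\X,\Y^{(J)})-\Lambda\big((f(\X,\Y^{(k)}))_{k\neq J}\big)\Big).
\]
This includes the multiclass hinge loss and the softmax loss.

\begin{theorem}[RKHS bound for any number of candidates]
\label{thm:rkhs}
There is a list-aware learner that takes at most $n$ projected subgradient steps and returns $\hat f\in\F_r$ such that, for all $p$ and $K$,
\begin{align}
\E[\ell_\varphi(\hat f,\omega)]\leq\inf_{f\in\F_r}\E[\ell_\varphi(f,\omega)]+\frac{2L\kappa r}{\sqrt{n+1}}.
\end{align}
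\end{theorem}
\begin{proof}
The argument of $\varphi$ is concave in $f$, so $\ell_\varphi$ is convex in $f$.
The function $\Lambda$ is $1$-Lipschitz in the maximum norm, and $\|f\|_\infty\leq\kappa\|f\|$.
Hence $\ell_\varphi$ is $2L\kappa$-Lipschitz in the RKHS norm.
Projected online subgradient descent~\cite{zinkevich}, started at $0$ with step size $\eta$, satisfies
\[
\sum_{t=1}^{n+1}\big(\ell_\varphi(h_t,\omega_t)-\ell_\varphi(f,\omega_t)\big)
\leq\frac{r^2}{2\eta}+\frac\eta2(2L\kappa)^2(n+1)
\]
for every sequence and every $f\in\F_r$.
Choose $\eta=r/(2L\kappa\sqrt{n+1})$, and apply Lemma~\ref{lem:backward} with $T=n$.
\qed
\end{proof}

\begin{remark}
Each positive is contrasted with $K-1$ negatives here, and this imbalance costs nothing in the bound.
\end{remark}

\section{Lower bounds for set-to-set matching}
We finally check that~\eqref{eq:finite} is optimal for every $K$ and that access to the list is needed.
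The proofs are standard testing arguments~\cite{tsybakov}, and we do not optimize the range of $K$ in part~(ii).

\begin{proposition}
\label{prop:lower}
For each statement below, there is a class $\F$ of symmetric, permutation invariant scores such that every learner of the given type has, for some $p$, an error exceeding $\min_{f\in\F}R(f)$ by at least the given amount.
\begin{enumerate}
\item[(i)] For $|\F|=2^d$ and any selection rule based on $(S,C,\X)$, the amount is $\frac1{54}\min\{1,\sqrt{d/n}\}$.
\item[(ii)] For $|\F|=2$ and any list-blind learner, with arbitrary scores as outputs, the amount is $\frac1{128}-3n^2/K$.
\item[(iii)] For $|\F|=2$ and any list-blind learner with outputs in $\F$ that also receives $u$ independent unpaired copies of $\Y$, the amount is $\frac1{64}\min\{1,\sqrt{K/(n+u)}\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We encode queries and candidates as two disjoint families of singleton sets.
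Scores are extended by symmetry and set to zero elsewhere.
By Pinsker's inequality, a test between two equally likely laws with Kullback--Leibler divergence at most $1/2$ errs with probability at least $1/4$.
We also use $\log\frac{1+s}{1-s}\leq3s$ for $0\leq s\leq1/2$.

For (i) and (ii), queries are triples $(j,i,a)$ and candidates are pairs $(j,b)$.
Here $j\in\mathbb N$ is a cluster, $i\in[d]$, and $a,b\in\{\pm1\}$.
A matched pair lies in cluster $j$ with probability $\pi_j$, has independent uniform $i$ and $b$, and has $a=b$ with probability $(1+s_{ji})/2$.
For $v\in\{\pm1\}^d$, let
\[
f_v\big((j,i,a),(j',b)\big)=1_{j=j'}(2+v_iab).
\]
We may assume that a rule selects within the cluster of the query, as $f_v$ does.
Let $\hat b_{jia}$ be the sign of the candidate it selects for the query $(j,i,a)$.
Let $E_j$ be the event that both $(j,1)$ and $(j,-1)$ occur in $C$.
Since $\mathbb P[J=k,\X=x\mid C]=p(x\mid\Y^{(k)})/K$, summing over $x$ shows that the accuracy equals
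\begin{align}
\label{eq:gain}
\frac{\E[\text{number of clusters in }C]}{K}
+\frac1K\sum_j\E\Big[1_{E_j}\,\frac1{2d}\sum_{i,a}s_{ji}\,a\,\hat b_{jia}\Big].
\end{align}
Only the second term depends on the rule, and we call it the \emph{gain}.
The probability $w(\pi_j)$ of $E_j$ satisfies
\begin{align}
\label{eq:w}
K(K-1)(\pi/2)^2(1-\pi)^{K-2}\leq w(\pi)\leq K^2\pi^2/4.
\end{align}

(i) Take $\pi$ uniform on $[K]$ and $s_{ji}=sv_i$, where $v$ is uniform and $s=\min\{1/2,\sqrt{d/(6n)}\}$.
The list is independent of $(v,S)$.
Flipping $v_i$ changes the law of $S$ by a divergence of at most $3ns^2/d\leq1/2$.
Thus $a\hat b_{jia}\neq v_i$ with probability at least $1/4$, given any list in $E_j$.
By~\eqref{eq:gain} and~\eqref{eq:w}, the average excess error over $f_v$ is at least $s\,w(1/K)/2\geq s/(8e)$.
This proves (i), since $8e\sqrt6<54$.

(ii) We may assume $n\leq K$.
Take $d=1$ and a uniform sign $v$, and drop the index $i$.
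Among $9K$ clusters, choose $K$ uniformly at random and call them large.
Large clusters have $\pi_j=1/(2K)$ and $s_j=v$.
The others have $\pi_j=1/(16K)$ and $s_j=-v$.
Put $w_1=w(1/(2K))$ and $w_0=w(1/(16K))$.
By~\eqref{eq:w}, the gain of $f_v$ is $w_1-8w_0\geq\frac1{64}-\frac1{128}=\frac1{128}$.

For each query, a list-blind score either prefers one sign or ties.
In a tie, $\hat b_{ja}$ has mean zero given $E_j$.
Its gain is therefore $K^{-1}\sum_jw(\pi_j)s_j\theta_j$, where $\theta_j\in[-1,1]$ depends only on the score.
This is at most $1/2$ in absolute value, because at most $K/2$ of the events $E_j$ occur.

Modify the training sample so that each draw chooses large or small with probability $1/2$, and then picks a cluster of that type without replacement.
The two samples can be coupled to agree except with probability $n^2/(4K)$.
In the modified sample, the clusters are uniformly random and distinct, and the signs $a,b$ are independent and uniform.
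So this sample is independent of $v$.

Let $k_v$ be the number of draws with $ab=v$.
Given the sample and $v$, an unseen cluster is large with probability $r_v=(K-k_v)/(9K-n)$.
For an unseen cluster $j$, it follows that
\[
\big|\E[w(\pi_j)s_j\mid S]\big|=\tfrac12|r_1-r_{-1}|(w_1+w_0)\leq\frac{n}{8K}.
\]
The seen clusters contribute at most $n/K$ to the gain.
The average gain of the learner is thus at most $\frac nK+\frac{9n}{8K}+\frac{n^2}{4K}\leq\frac{3n^2}{K}$, which proves (ii).

(iii) Let a matched pair consist of two copies of one point of $[0,3)$.
Its density is constant on each of $H_1=[0,1)$, $H_2=[1,2)$ and $[2,3)$.
Let $f_i(x,y)=1_{x=y}+2\cdot1_{y\in H_i}$.
If $H_i$ has mass $h$, the accuracy of $f_i$ is $h+(1-h)^K$, whose derivative is at most $-K/4$ for $h\leq1/(2K)$.

Give $H_1$ and $H_2$ the masses $(1\pm\delta)/(4K)$ in random order, where $\delta=\min\{1/2,\sqrt{K/(3(n+u))}\}$.
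The wrong choice of $f_i$ costs at least $\delta/8$.
The two laws of the data have divergence at most $3(n+u)\delta^2/(2K)\leq1/2$.
The average excess error is therefore at least $\delta/32$, which proves (iii).
\qed
\end{proof}

\begin{remark}
By Theorem~\ref{thm:finite} and part~(i), excess error $\epsilon$ against $N$ functions requires $\Theta(\epsilon^{-2}\log N)$ matched pairs for small $\epsilon$, uniformly in $K$.
By part~(ii), no sample size works for all $K$ if the score is fixed in advance.
\end{remark}

\begin{remark}
The benefit of the list is not only that it supplies $K$ more unlabeled sets.
By part~(iii), choosing between two functions with independent unpaired sets requires $n+u=\Omega(K/\epsilon^2)$.
With the $K$ actual candidates, $O(1/\epsilon^2)$ pairs suffice.
\end{remark}

\section{Conclusion and Discussion}
We studied selection among $K$ candidates when all negatives come from recombination.
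If the candidates take part in the negative sampling, then finite classes, margin classes and RKHS balls all admit bounds that are independent of $K$.
The following questions remain open.
\begin{itemize}
\item A margin bound without logarithms.
Lemma~\ref{lem:long} needs only the complexity on matched pairs, but it has the extra term $n/K$.
We do not know whether $O(\mathcal R_n(\F)/\rho+n^{-1/2})$ is attainable for every $K$.
\item High-probability bounds.
Our guarantees average over the training sample and the list.
It is open whether the same rates can hold with high probability over the training sample.
\item Joint assignment.
When $K$ queries are matched to $K$ candidates at once, a backward step would have to remove a matched pair from the test data.
That pair is unknown, so Lemma~\ref{lem:backward} does not extend directly.
\end{itemize}

\end{document}
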